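# Coherence Without Derivative Action: Sharp Bounds for Large-Scale Networks with Mistuned Proportional Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of $N$ stochastically forced double integrators whose agents measure their own positions, but only relative velocities. Under proportional (P) control with uniform gains, the variance per agent can grow linearly in $N$. Tegling and Sandberg bounded it by adding filtered derivative action. We show that it is enough to make the position gains unequal. Consider connected undirected graphs with edge weights at least one and fixed, nonzero relative velocity feedback, and let the position gains deviate from a nominal value by a fraction at most $\epsilon\le 1/2$. In the worst case over these graphs, the best choice of gains gives a variance of order $\min\{N,\epsilon^{-1/2}\}$. Independent centered deviations, drawn from a fixed nondegenerate law scaled by $\epsilon$, give an expected variance of order $\min\{N,\epsilon^{-2/3}\}$. On the two-dimensional torus, both orders are $\log\min\{N,1/\epsilon\}$. If relative position feedback is also present, the expected variance is bounded over all these graphs when each position sensor is kept independently with a fixed probability $0<p<1$. It is not bounded when all sensors are kept.

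## I. Introduction

The *coherence* of a network describes how closely its agents stay together under persistent disturbances. For double integrators on toric lattices, Bamieh et al. [2] showed that local, spatially invariant static feedback keeps the variance per agent bounded in low dimensions only if both position and velocity are measured absolutely. Tegling and Sandberg [1] showed that one absolute measurement suffices on every graph, provided that the controller emulates the other. They used distributed averaging PI (DAPI) control when velocity is measured, and filtered distributed PD (F-DPD) control when position is measured. Later work examined more general dynamic feedback [3] and measurement noise [4].

These results concern identical agents. According to [1, Remark 1], this is only a convenience, and P control should scale badly with non-uniform absolute gains as well. We prove that this is correct for the velocity gains and incorrect for the position gains. The formal results of [1], which assume uniform gains, are unaffected.

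The reason is that absolute position feedback makes each agent an oscillator. Identical oscillators can swing together, and relative velocity feedback does not damp such motion. Detuned oscillators cannot. This mechanism is familiar from amplitude death [5], [6] and from dissipatively coupled harmonic oscillators [7]. Heterogeneity is also known to improve stability in other oscillator networks [8], [9], and mistuning of *relative* gains improves the stability margin of platoons [10]. In one dimension, the time scale $\epsilon^{-4/3}$ that underlies our random case is known from diffusion in a random field [11]. We are not aware of earlier bounds on the coherence obtainable from mistuned absolute gains on general graphs.

We give such bounds for all connected graphs with edge weights at least one, without any restriction on the degrees. They cover designed gains, random gains and randomly missing sensors. For the first two, we prove matching lower bounds on paths and two-dimensional tori. In particular, paths are the worst graphs up to a constant, and on a path a designed mistuning is polynomially more effective than a random one.

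Section II sets up the problem and Section III contains the lower bounds. The upper bounds are stated in Section IV, and Section V combines the two into sharp scalings. Section VI concludes, and the longer proofs are in the Appendix.

## II. Preliminaries

### A. Notation

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a connected undirected graph with $N\ge2$ nodes and edge weights $l_{ij}$. Its Laplacian $\mathcal L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and real orthonormal eigenvectors $\varphi_n$. We write $\Pi=I-\frac1N\mathbf 1\mathbf 1^T$ and
$$\mathcal D(\psi)=\psi^T\mathcal L\psi=\sum_{\{i,j\}\in\mathcal E}l_{ij}(\psi_i-\psi_j)^2 .$$

For a nonempty set $A\subseteq\mathcal V$, the effective resistance $R(j,A)$ is the least constant such that $\psi_j^2\le R(j,A)\mathcal D(\psi)$ for all $\psi$ that vanish on $A$. The resistances $R_{ij}=R(i,\{j\})$ form a metric [12]. We denote its diameter by $R_{\max}$ and the size of its smallest ball of radius $r$ by
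$$\nu(r)=\min_i\,\bigl|\{j:R_{ij}\le r\}\bigr| .$$

**Assumption 1 (Edge weights).** It holds that $l_{ij}\ge1$ for all $\{i,j\}\in\mathcal E$.

This assumption is in force throughout. It makes $R_{ij}$ at most the hop distance, so
$$R_{\max}<N,\qquad \nu(r)\ge\min\{N,r\}.\tag{1}$$

### B. Problem set-up

The agents obey $\dot x_i=v_i$, $\dot v_i=u_i+w_i$, where the $w_i$ are independent unit white noises. We use the P controller of [1], with agent-dependent absolute gains:
$$u=-f\mathcal Lx-g\mathcal Lv-F_0x-G_0v .\tag{2}$$
Here $f\ge0$ and $g>0$, the matrix $G_0$ is diagonal with entries in $[0,g_0]$, and
$$F_0=f_0(I+\epsilon\,\Xi),\qquad \Xi=\operatorname{diag}\{\xi_i\},\quad|\xi_i|\le1,\quad 0\le\epsilon\le1 .\tag{3}$$
We call $\epsilon$ the *mistuning*. Except in Proposition III.1 and Remark 1, we take $f_0>0$ and $G_0=0$, so that **no agent measures its absolute velocity**. The $\xi_i$ are constant in time, and are either designed or drawn as follows.

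**Assumption 2 (Random gains).** The $\xi_i$ are independent and identically distributed in $[-1,1]$, with mean zero and variance $\sigma^2>0$.

Positive constants $c,C$, and those implied by $\asymp$, may depend on $f,g,f_0$ and $\sigma$. They never depend on the graph, $N$ or $\epsilon$.

**Example 1 (Vehicular formation).** The vehicles in [1, Example 1] know their positions and have radars, but lack speedometers. This is (2) with $G_0=0$. Designed $\xi_i$ are then a choice of the engineer, while random $\xi_i$ can represent calibration tolerances.

### C. Performance metric

Let $K=f\mathcal L+F_0$. The transfer matrix from $w$ to $x$ is
$$H(z)=M(z)^{-1},\qquad M(z)=z^2I+z(g\mathcal L+G_0)+K .\tag{4}$$
Coherence is measured by the steady-state variance per agent of the output $y=\Pi x$,
$$V_N=\frac1{2\pi N}\int_{-\infty}^{\infty}\|\Pi H(\mathrm i\omega)\|_F^2\,d\omega .\tag{5}$$
We set $V_N=\infty$ if $\Pi H$ is unstable. The symbol $\mathbb E V_N$ denotes the expectation over random gains. For uniform gains $F_0=f_0I$ and $G_0=g_0I$, it is shown in [1, Lemma III.1] that
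$$V_N=\frac1{2N}\sum_{n=2}^N\frac1{(f_0+f\lambda_n)(g_0+g\lambda_n)} .\tag{6}$$
On a path with $f_0>0$ and $g_0=0$, this is of order $N$.

If $K\succ0$ and $F_0$ is not a multiple of $I$, the closed loop is asymptotically stable. Indeed, $M(z)\psi=0$ with $\|\psi\|=1$ gives $z^2+zg\,\psi^*\mathcal L\psi+\psi^*K\psi=0$. Hence $\operatorname{Re}z<0$ unless $\psi$ is parallel to $\mathbf 1$, which would force $F_0\mathbf 1=-z^2\mathbf 1$.

## III. Limitations of mistuned proportional control

Our first bound says that a mistuning $\epsilon$ is never worth more than an absolute velocity gain of order $\epsilon$.

**Proposition III.1.** For any gains of the form (2)–(3),
$$V_N\ge\frac1{2N}\sum_{n=2}^N\frac1{\bigl(f_0(1+\epsilon)+f\lambda_n\bigr)\bigl(g_0+\epsilon\sqrt{f_0}+g\lambda_n\bigr)} .\tag{7}$$

*Proof.* Fix $n\ge2$, and put $\varphi=\varphi_n$, $k=\|K\varphi\|$ and $\bar k=\varphi^TK\varphi$. Then
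$$\|M(\mathrm i\omega)\varphi\|^2=(k-\omega^2)^2+\omega^2\bigl(2(k-\bar k)+\|(g\mathcal L+G_0)\varphi\|^2\bigr).$$
With $k_n=f_0+f\lambda_n$, we have
$$2k_n(k-\bar k)\le k^2+k_n^2-2k_n\bar k=\|(K-k_nI)\varphi\|^2\le\epsilon^2f_0^2 .$$
Therefore $2(k-\bar k)\le\epsilon^2f_0$, which also holds for $f_0=0$ since then $k=\bar k$. Put $d=g_0+\epsilon\sqrt{f_0}+g\lambda_n$. Since $\varphi^THM\varphi=1$,
$$\|\varphi^TH(\mathrm i\omega)\|^2\ge\|M(\mathrm i\omega)\varphi\|^{-2}\ge\bigl((k-\omega^2)^2+\omega^2d^2\bigr)^{-1}.$$
The right-hand side has integral $\pi/(kd)$. Use $k\le f_0(1+\epsilon)+f\lambda_n$ and sum over $n$. ∎

**Remark 1.** For $f_0=0$ and $f>0$, the bound (7) is (6) evaluated at the largest velocity gain. Bounded non-uniform velocity gains thus cannot make a long path coherent, in agreement with [1, Remark 1]. For position gains, (7) contains the additional damping $\epsilon\sqrt{f_0}$. We will see that this term cannot be removed.

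Random mistuning partly averages out, and obeys a second bound.

**Proposition III.2.** Let Assumption 2 hold, with $\epsilon\le1/2$. For $0<\gamma\le\sqrt{f_0}$, let $\Gamma$ be the largest diagonal entry of $(\gamma I+g\mathcal L)^{-1}$. Then
$$\mathbb EV_N\ge\frac1N\sum_{n=2}^N\frac{2\gamma}{(f_0+f\lambda_n)\bigl(4\gamma+2g\lambda_n+\epsilon^2f_0\Gamma\bigr)^2}.\tag{8}$$

*Proof.* See Appendix. ∎

**Corollary III.3.** Let $0<\epsilon\le1/2$, and let all edge weights equal one.

(a) On the path, $V_N\ge c\min\{N,\epsilon^{-1/2}\}$ for every $\xi$.

(b) On the path, $\mathbb EV_N\ge c\min\{N,\epsilon^{-2/3}\}$ under Assumption 2.

(c) On the $\sqrt N\times\sqrt N$ torus with $N\ge9$, $V_N\ge c\log\min\{N,1/\epsilon\}$ for every $\xi$.

*Proof.* On the path, $4k^2/N^2\le\lambda_{k+1}\le\pi^2k^2/N^2$ and $\varphi_n(i)^2\le2/N$. For $1\le r\le N$, at least $N/(2r)$ indices $n\ge2$ therefore have $\lambda_n\le\pi^2/r^2$.

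For (a), take $r=\min\{N,\epsilon^{-1/2}\}$. Each of these indices contributes at least $cr^2$ to the sum in (7).

For (b), take $r=\min\{N,\epsilon^{-2/3}\}$ and $\gamma=\sqrt{f_0}/r^2$. Then
$$\Gamma\le\frac2N\sum_{k\ge0}\frac1{\gamma+4gk^2/N^2}\le Cr,$$
so $\epsilon^2\Gamma\le C/r^2$. Each index contributes at least $cr^2$ to the sum in (8).

For (c), each $k\in\mathbb Z^2$ with $0<\|k\|_\infty<\sqrt N/2$ indexes a nonzero eigenvalue of size at most $\min\{8,4\pi^2|k|^2/N\}$. By (7),
$$V_N\ge c\sum_k\frac1{|k|^2+\epsilon N}\ge c\log\Bigl(1+\frac N{1+\epsilon N}\Bigr),$$
which implies the claim. ∎

## IV. Coherence through mistuning

The effect of mistuning can be seen directly in a periodic case.

**Example 1 (Continued).** Place an even number of vehicles on a ring with unit weights, and let $\xi_i=(-1)^i$ and $0<\epsilon<1$. Multiplication by $\Xi$ exchanges Fourier modes with eigenvalues $\lambda$ and $4-\lambda$. The system splits into blocks whose stiffness and damping matrices are
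$$\begin{bmatrix}f_0+f\lambda&\epsilon f_0\\ \epsilon f_0&f_0+f(4-\lambda)\end{bmatrix},\qquad\begin{bmatrix}g\lambda&0\\0&g(4-\lambda)\end{bmatrix}.$$
By the argument in Section II-C, these blocks are asymptotically stable for all $\lambda\in[0,4]$, including the endpoints. By compactness, $V_N$ is bounded in $N$.

In general, $F_0$ and $\mathcal L$ have no common block structure. We replace diagonalization by the following lemma, whose second part resembles (6), with $gQ$ acting as an effective damping matrix.

**Lemma IV.1.** Let $K\succ0$ and $K^{-1}\preceq\operatorname{diag}\{\tau_j\}$.

(a) It holds that $V_N\le\frac{2R_{\max}}{gN}\sum_j\tau_j$.

(b) Suppose that $F_0$ is not a multiple of $I$. Let $Q\succ0$ satisfy $\psi^TQ\psi\le\mathcal D(\psi)+\mathcal D(q)$ for all $\omega\in\mathbb R$ and $\psi,q\in\mathbb R^N$ with
$$(K-\omega^2I)\psi=\omega g\mathcal Lq .\tag{9}$$
Then $V_N\le\frac1{gN}\operatorname{tr}(Q^{-1}K^{-1})\le\frac1{gN}\sum_j\tau_j(Q^{-1})_{jj}$.

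*Proof.* See Appendix. ∎

For $\epsilon\le1/2$ we may take $\tau_j=2/f_0$. Part (a) then gives
$$V_N\le CR_{\max}\qquad\text{for every }\xi.\tag{10}$$

### A. Designed gains

Fix $r\ge1$ and put $\varrho=2^{10}r$. Let $\mathcal L_{S^c}$ be $\mathcal L$ with the rows and columns in $S$ deleted, and let the empty determinant equal one. Choose a nonempty set $S\subseteq\mathcal V$ that maximizes
$$\varrho^{-|S|}\det\mathcal L_{S^c}.\tag{11}$$
For $s\in S$, let $h_s$ be the vector that equals $1$ at $s$, vanishes on $S\setminus\{s\}$, and satisfies $(\mathcal Lh_s)_j=0$ for $j\notin S$. We set
$$\xi_j=\begin{cases}+1&\text{if }h_s(j)>3/4\text{ for some }s\in S,\\-1&\text{otherwise.}\end{cases}\tag{12}$$
On a long path with unit weights, this produces alternating blocks with lengths of order $r$.

**Theorem IV.2.** Let $0<\epsilon\le1/2$ and $r\ge1$ satisfy $\epsilon\,r\,\nu(r)\ge1$. Then the two-valued design (12) achieves $V_N\le Cr$.

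*Proof.* See Appendix. ∎

**Remark 2.** The set $S$ is a most likely root set of the random spanning forest studied in [13]. The proof only uses that (11) cannot be increased by adding or removing one node. A different decomposition of graphs by effective resistance is given in [14].

### B. Random gains

A bounded variance can also be had without any design, and without knowledge of the graph.

**Theorem IV.3.** Let Assumption 2 hold, and let $0<\epsilon\le1/2$ and $r\ge1$ satisfy $\epsilon\,r\sqrt{\nu(r)}\ge1$. Then $\mathbb EV_N\le Cr$.

*Proof.* See Appendix. ∎

The two theorems differ by a square root. A region of $\nu(r)$ agents carries a total detuning of order $\epsilon\nu(r)$ by design, and of order $\epsilon\sqrt{\nu(r)}$ by chance. The proofs show that this detuning acts as a damper once it exceeds the conductance $1/r$ that ties the region to its surroundings.

### C. Missing sensors

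The controllers in [1] need an absolute measurement at every agent. The next result dispenses with both the derivative action and most of the sensors.

**Theorem IV.4.** Let $f,g,\bar f>0$ and $0<p<1$. Independently for each agent, let the absolute position gain be $\bar f$ with probability $p$, and zero otherwise. Then $\mathbb EV_N\le C$, where $C$ depends only on $f,g,\bar f$ and $p$.

*Proof.* See Appendix. ∎

**Example 1 (Continued).** By (6), a string of vehicles with unit weights has $V_N$ of order $N^3$ for $p=0$ and of order $N$ for $p=1$. For every fixed $p$ in between, $\mathbb EV_N$ is bounded. A sufficiently long platoon is therefore improved by switching off one percent of its position sensors at random.

## V. Controller tuning for improved coherence

We can now determine how much mistuning a given level of coherence requires.

**Corollary V.1.** Let $0<\epsilon\le1/2$, and let expectations refer to Assumption 2. With suprema taken over all connected $N$-node graphs that satisfy Assumption 1,
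$$\sup_{\mathcal G}\,\min_{\xi\in[-1,1]^N}V_N\asymp\min\{N,\epsilon^{-1/2}\},\qquad\sup_{\mathcal G}\,\mathbb EV_N\asymp\min\{N,\epsilon^{-2/3}\}.$$
The path with unit weights attains both orders. On the $\sqrt N\times\sqrt N$ torus with unit weights and $N\ge9$,
$$\min_\xi V_N\asymp\mathbb EV_N\asymp\log\min\{N,1/\epsilon\}.$$

*Proof.* The lower bounds are Corollary III.3. For the upper bounds, take $r=\epsilon^{-1/2}$ in Theorem IV.2 and $r=\epsilon^{-2/3}$ in Theorem IV.3. By (1), their hypotheses hold if $r\le N$. If $r>N$, use (10).

On the torus, nodes at hop distance $d$ have effective resistance at most $C\log(2+d)$, see [12], [15]. Hence $R_{\max}\le C\log N$ and $\nu(r)\ge\min\{N,ce^{cr}\}$. For $r=C\log(1/\epsilon)$ with $C$ large, either $\nu(r)\ge\epsilon^{-2}$ or $R_{\max}\le r$. Both theorems apply in the first case. In the second case, and for the bound $C\log N$, use (10). ∎

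For comparison, uniform gains with an absolute velocity gain $0<g_0\le1$ give $V_N\asymp\min\{N,g_0^{-1/2}\}$ on the path, by (6). There, designed mistuning emulates a speedometer with gain $g_0\asymp\epsilon$, and random mistuning one with gain $g_0\asymp\epsilon^{4/3}$. On the two-dimensional torus, design gains only a constant factor over chance.

**Remark 3.** F-DPD control retains some advantages. Its bound in [1] is explicit, allows arbitrarily weak edges, and holds for $g=0$, where (2) with $G_0=0$ has no damping at all. Our constants are large, and we have not optimized them.

## VI. Conclusions

With absolute position and relative velocity feedback, the poor scaling of P control is a consequence of exactly equal gains. On connected graphs with edge weights at least one, any fixed nonzero level of designed or independent random mistuning bounds the variance per agent, in expectation in the random case. We have found the worst-case dependence on that level up to constants. Within the controller class (2), bounded non-uniform velocity gains offer nothing similar, so the two cases treated in [1] are less symmetric than they appear.

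Our bounds concern the average over agents, and we have shown them to be sharp on paths and two-dimensional tori. The variance of the worst agent, the optimal mistuning of each individual graph, and directed interactions remain open.

## Appendix

### Proof of Proposition III.2

Fix $n\ge2$, and put $\varphi=\varphi_n$ and $k_n=f_0+f\lambda_n$. Choose $z$ with $\operatorname{Re}z=\gamma$ and $|z|^2=k_n$, so that $z+k_n/z=2\gamma$. The matrix $Z=M(z)/z$ satisfies $Z^T=Z$, and its Hermitian part dominates $Y=\gamma I+g\mathcal L$. Moreover,
$$Z\varphi=(2\gamma+g\lambda_n)\varphi+\epsilon f_0\,\Xi\varphi/z .$$
Let $\psi=Z^{-1}\varphi$ and $m=|\varphi^T\psi|$. Then $\psi^*Y\psi\le\operatorname{Re}\psi^*\varphi\le m$. From $\psi^TZ\varphi=1$ and the Cauchy–Schwarz inequality,
$$1\le(2\gamma+g\lambda_n)m+\sqrt{mT},\qquad T=\frac{\epsilon^2f_0^2}{k_n}\,\varphi^T\Xi Y^{-1}\Xi\varphi .$$
Since $\sqrt{mT}\le(1+mT)/2$, we obtain $m\ge(4\gamma+2g\lambda_n+T)^{-1}$. The $\xi_i$ are centered and independent, so $\mathbb ET\le\epsilon^2f_0\Gamma$.

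The squared $\mathcal H_2$ norm of the scalar function $\varphi^TH\varphi$ is at least $2\gamma|\varphi^TH(z)\varphi|^2=2\gamma m^2/k_n$, by Cauchy–Schwarz applied to its impulse response. Summing over $n$ and applying Jensen's inequality in $T$ gives (8). ∎

### Proof of Lemma IV.1

First assume that $F_0$ is not a multiple of $I$, so that the closed loop is asymptotically stable. For $\omega\ne0$, write $H(\mathrm i\omega)=P-\mathrm iW$ with $P,W$ real symmetric, and put $B=gH^*\mathcal LH\succeq0$. The identity $H^*-H=H^*(M-M^*)H$ gives $W=\omega B$. Thus $B$ is real, and
$$B=g(P\mathcal LP+W\mathcal LW).\tag{13}$$

We use two integral identities:
$$NV_N=\frac1\pi\int\|\Pi W\|_F^2\,d\omega,\qquad\frac1\pi\int B\,d\omega=K^{-1}.\tag{14}$$
The first holds because the real and imaginary parts of the Fourier transform of a real causal function have equal $L^2$ norms. For the second, let $\zeta\in\mathbb R^N$ and release the noise-free system from $x(0)=K^{-1}\zeta$, $v(0)=0$. The velocity has Laplace transform $-H\zeta$. All of the initial energy $\frac12\zeta^TK^{-1}\zeta$ is dissipated, so it equals $\int_0^\infty g\,v^T\mathcal Lv\,dt$. By Parseval's identity, this is $\frac1{2\pi}\int\zeta^TB\zeta\,d\omega$.

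Now put $\psi=\omega W\zeta$ and $q=\omega P\zeta$. The imaginary part of $MH=I$ shows that (9) holds. By (13),
$$\omega^2\zeta^TB\zeta=\zeta^T\psi=g\bigl(\mathcal D(\psi)+\mathcal D(q)\bigr).\tag{15}$$

(b) By (15), $g\,\psi^TQ\psi\le\zeta^T\psi$. Together with $(\zeta^T\psi)^2\le(\zeta^TQ^{-1}\zeta)(\psi^TQ\psi)$, this gives $\omega^2B\preceq(gQ)^{-1}$. Hence
$$\|\Pi W\|_F^2\le\operatorname{tr}(\omega^2B\cdot B)\le g^{-1}\operatorname{tr}(Q^{-1}B).$$
Integrating and using (14) proves (b).

(a) The same argument with $\zeta\perp\mathbf 1$ gives $\omega^2\Pi B\Pi\preceq\mathcal L^\dagger/g$. Therefore $\|\Pi W\Pi\|_F^2\le\operatorname{tr}(\mathcal L^\dagger B)/g$. For $e=\mathbf 1/\sqrt N$, (13) gives
$$\|\Pi We\|^2\le\mathcal D(We)/\lambda_2\le e^TBe/(g\lambda_2).$$
By (14),
$$gNV_N\le\operatorname{tr}(\mathcal L^\dagger K^{-1})+e^TK^{-1}e/\lambda_2 .$$
Since $(\Pi\psi)_j^2\le R_{\max}\mathcal D(\psi)$ for every $\psi$, we have $\mathcal L^\dagger_{jj}\le R_{\max}$ and $1/\lambda_2\le NR_{\max}$. Each of the two terms is thus at most $R_{\max}\sum_j\tau_j$.

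If $F_0$ is a multiple of $I$, then (6) reads $2gNV_N=\operatorname{tr}(\mathcal L^\dagger K^{-1})$, and (a) again follows. ∎

### Properties of the set $S$

In this and the next subsection, assume that $R_{\max}>2\varrho$. By the maximum principle, $h_s\ge0$ and $\sum_{s\in S}h_s=\mathbf 1$. Define
$$\mathcal D_s(\psi)=\sum_{\{i,k\}\in\mathcal E}l_{ik}\,h_s(i)h_s(k)\,(\psi_i-\psi_k)^2,\qquad\text{so that}\quad\sum_{s\in S}\mathcal D_s\le\mathcal D .\tag{16}$$

**Lemma A.1.** For all $j\in\mathcal V$ and $s\in S$:

(a) $R(j,S)\le\varrho$, $|S|\ge2$, and $\mathcal D(h_s)\le1/\varrho$.

(b) If $h_s(j)\ge1/2$, then $|\psi_j-\psi_s|\le2\sqrt{\varrho\,\mathcal D_s(\psi)}$ for all $\psi$.

(c) $R(j,S\setminus A)\le9(|A|+1)^2\varrho$ for every proper subset $A$ of $S$.

*Proof.* (a) For nonempty $A$ and $j\notin A$, Cramer's rule gives
$$R(j,A)=(\mathcal L_{A^c}^{-1})_{jj}=\det\mathcal L_{(A\cup\{j\})^c}/\det\mathcal L_{A^c}.$$
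Adding $j$ to $S$ does not increase (11), so $R(j,S)\le\varrho$. If $S$ were a single node, this would imply $R_{\max}\le2\varrho$. Removing $s$ does not increase (11) either, so $\mathcal D(h_s)=1/R(s,S\setminus\{s\})\le1/\varrho$.

(b) Let $\chi=\psi-\psi_s\mathbf 1$, and let $h_s\chi$ be the entrywise product. Expanding edge by edge gives the ground state identity
$$\mathcal D(h_s\chi)=\mathcal D_s(\chi)+\sum_i\chi_i^2\,h_s(i)\,(\mathcal Lh_s)_i .$$
Every term of the last sum vanishes. Since $h_s\chi$ is zero on $S$, part (a) gives $h_s(j)^2\chi_j^2\le\varrho\,\mathcal D_s(\psi)$.

(c) Let $\psi$ vanish on $S\setminus A$, with $\psi_j=1$, and put $\delta=\sqrt{\varrho\,\mathcal D(\psi)}$. The set $U=\{\psi_s:s\in S\}$ has at most $|A|+1$ elements. The vector with entries $\operatorname{dist}(\psi_i,U)$ vanishes on $S$, and its value of $\mathcal D$ is at most $\mathcal D(\psi)$. By (a), every $\psi_i$ is thus within $\delta$ of $U$.

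By Assumption 1, $\psi$ changes by at most $\delta$ along an edge. Following a path from $j$ to $S\setminus A$, we see that every point of $[0,1]$ is within $3\delta/2$ of $U$. Hence $1\le3\delta(|A|+1)$. ∎

### Absorbing nodes

To each $s\in S$ we attach two test vectors,
$$\phi_s^\pm(j)=\max\{0,\;2-16\,|h_s(j)-t_\pm|\},\qquad t_-=\tfrac58,\quad t_+=\tfrac78 .$$
They have three properties.

First, their supports are $\{1/2<h_s<3/4\}$ and $\{3/4<h_s<1\}$. Since $\sum_sh_s=\mathbf 1$, all $2|S|$ supports are disjoint.

Second, each test vector is at least $1$ on at least $\nu(r)$ nodes. Indeed, Lemma A.1(a) gives $|h_s(i)-h_s(j)|\le1/32$ whenever $R_{ij}\le r$, and in particular for neighbors. A path from $s$ to another node of $S$ therefore contains a node $i$ with $|h_s(i)-t_\pm|\le1/32$. Then $\phi_s^\pm(j)\ge1$ whenever $R_{ij}\le r$.

Third, $\mathcal D(\phi_s^\pm)\le256/\varrho=1/(4r)$, and each edge meets at most two supports. Applying Cauchy–Schwarz over the edges that meet each support gives
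$$\sum_{s\in S,\,\pm}\bigl((\phi_s^\pm)^T\mathcal L\chi\bigr)^2\le\frac{\mathcal D(\chi)}{2r}\qquad\text{for all }\chi.\tag{17}$$

For a test vector $\phi=\phi_s^\pm$, write
$$\mu=\sum_j\phi_j,\qquad\langle\psi\rangle=\frac1\mu\sum_j\phi_j\psi_j,\qquad m=\langle\xi\rangle,\qquad\eta_j=\phi_j(\xi_j-m).$$
We add a subscript $\pm$ where needed. Fix $\Lambda\ge1$. We call $s$ *absorbing* if there are numbers $b_\pm\ge1/(\Lambda\epsilon r)$ such that
$$|m_+-m_-|\ge b_+/\mu_++b_-/\mu_-,\tag{18}$$
$$|\eta_\pm^T\psi|\le\Lambda b_\pm\sqrt{\varrho\,\mathcal D_s(\psi)}\quad\text{for all }\psi .\tag{19}$$
Condition (18) ensures that no frequency resonates with both supports. A similar non-resonance idea is used in resolvent estimates for shear flows [16].

**Lemma A.2.** Let $0<\epsilon\le1$, $K\succ0$ and $K^{-1}\preceq\operatorname{diag}\{\tau_j\}$. Let $\mathcal A$ be the set of absorbing nodes, and put $R(j,\emptyset)=R_{\max}$. Then, with $C$ also depending on $\Lambda$,
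$$V_N\le\frac CN\sum_j\tau_j\bigl(r+R(j,\mathcal A)\bigr).\tag{20}$$

*Proof.* For $\mathcal A=\emptyset$, this follows from Lemma IV.1(a). Otherwise, (18) shows that $F_0$ is not a multiple of $I$. Let $\omega,\psi,q$ satisfy (9), and put $J=\mathcal D(\psi)+\mathcal D(q)$. We claim that
$$\sum_{s\in\mathcal A}\psi_s^2\le CrJ .\tag{21}$$
With $\chi=\omega gq-f\psi$, we have
$$(F_0-\omega^2I)\psi=\mathcal L\chi,\qquad\mathcal D(\chi)\le(\omega^2g^2+f^2)J .$$

If $\omega^2\ge3f_0$, then $F_0\preceq\frac23\omega^2I$. Hence
$$\tfrac13\omega^2\|\psi\|^2\le-\psi^T\mathcal L\chi\le(\omega^2g^2+f^2)^{1/2}J,$$
which implies (21).

If $\omega^2<3f_0$, then $\mathcal D(\chi)\le CJ$. Put $\theta=(\omega^2-f_0)/(\epsilon f_0)$. By (18), for each $s\in\mathcal A$ one of its two test vectors $\phi$ has $\mu|m-\theta|\ge b$. Multiplying $\epsilon f_0(\Xi-\theta I)\psi=\mathcal L\chi$ by $\phi^T$ gives
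$$\mu(m-\theta)\langle\psi\rangle+\eta^T\psi=\frac{\phi^T\mathcal L\chi}{\epsilon f_0}.$$
Lemma A.1(b) gives $|\psi_s-\langle\psi\rangle|\le2\sqrt{\varrho\,\mathcal D_s(\psi)}$. Using (19) and $b\ge1/(\Lambda\epsilon r)$, we obtain
$$|\psi_s|\le\frac{\Lambda r}{f_0}\,|\phi^T\mathcal L\chi|+(\Lambda+2)\sqrt{\varrho\,\mathcal D_s(\psi)} .$$
Squaring, summing over $s$, and using (16) and (17) proves (21).

Lemma IV.1(b) now applies with $Q=c\,(\mathcal L+r^{-1}\sum_{s\in\mathcal A}e_se_s^T)$, where $e_s$ is a coordinate vector. For any $\psi$, the vector with entries $\max\{0,|\psi_i|-\max_{s\in\mathcal A}|\psi_s|\}$ vanishes on $\mathcal A$. Therefore
$$|\psi_j|\le\sqrt{R(j,\mathcal A)\mathcal D(\psi)}+\Bigl(\sum_{s\in\mathcal A}\psi_s^2\Bigr)^{1/2}.$$
By Cauchy–Schwarz, $(Q^{-1})_{jj}\le(r+R(j,\mathcal A))/c$, and (20) follows. ∎

### Proof of Theorem IV.2

If $R_{\max}\le2\varrho$, use (10). Otherwise, the design (12) has $\xi_j=\pm1$ on the support of $\phi_s^\pm$. Thus $m_\pm=\pm1$ and $\eta_\pm=0$. Every $s\in S$ is absorbing, with $\Lambda=1$ and $b_\pm=\mu_\pm\ge\nu(r)\ge1/(\epsilon r)$. Apply Lemma A.2 with $\tau_j=2/f_0$ and $R(j,S)\le\varrho$. ∎

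### Proof of Theorem IV.3

If $R_{\max}\le2\varrho$, use (10). Otherwise, the theorem follows from Lemma A.2, with $\tau_j=2/f_0$, and the next lemma. ∎

**Lemma A.3.** Let the $\xi_i$ be independent and identically distributed in $[-1,1]$, with any mean and with variance $\sigma^2>0$. Suppose that $R_{\max}>2\varrho$ and $\epsilon r\sqrt{\nu(r)}\ge1$, and take $\Lambda=100/\sigma$. Then $\mathbb E\,R(j,\mathcal A)^2\le Cr^2$ for every $j$.

*Proof.* We first show that each $s\in S$ is absorbing with probability at least $p_0=\sigma^2/56$. Put $\bar\xi_j=\xi_j-\mathbb E\xi_j$ and $b_\pm=\frac\sigma2\|\phi_s^\pm\|$. Then $b_\pm\ge\frac\sigma2\sqrt{\nu(r)}\ge1/(\Lambda\epsilon r)$.

The difference $X=m_+-m_-$ is a linear combination of the $\bar\xi_j$. Its variance is
$$\varsigma^2=4\bigl(b_+^2/\mu_+^2+b_-^2/\mu_-^2\bigr)\ge2\bigl(b_+/\mu_++b_-/\mu_-\bigr)^2 .$$
Since $\mathbb E\bar\xi_j^4\le4\sigma^2$, we have $\mathbb EX^4\le(3+4/\sigma^2)\varsigma^4\le7\varsigma^4/\sigma^2$. By the Paley–Zygmund inequality, $X^2\ge\varsigma^2/2$ with probability at least $\sigma^2/28$. On that event, (18) holds.

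Next, for either sign,
$$\eta^T\psi=\sum_j\phi_j\bar\xi_j\bigl(\psi_j-\langle\psi\rangle\bigr).$$
The linear functionals that are bounded with respect to the seminorm $\sqrt{\varrho\,\mathcal D_s}$ form a Hilbert space, whose norm we denote by $\|\cdot\|_*$. By Lemma A.1(b), the functional $\psi\mapsto\psi_j-\langle\psi\rangle$ has norm at most $4$ for $j$ in the support of $\phi$. Independence gives $\mathbb E\|\eta\|_*^2\le16\sigma^2\|\phi\|^2=64b^2$. By Markov's inequality, (19) fails for at least one sign with probability at most $128/\Lambda^2\le\sigma^2/56$.

This proves the bound $p_0$. The events $\{s\in\mathcal A\}$ are independent, because they depend on disjoint sets of gains.

We now bound $R(j,\mathcal A)$. The event $\mathcal A=\emptyset$ has probability at most $(1-p_0)^{|S|}$. Lemma A.1(c) and the triangle inequality give $R_{\max}\le18|S|^2\varrho$. This event therefore contributes at most $C\varrho^2$ to the second moment.

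For the complementary event, run a continuous-time random walk from $j$ with jump rates $l_{ik}$, independently of $\xi$. The time that it spends at $j$ before hitting a nonempty set $A$ is exponentially distributed with mean $R(j,A)$, see [12]. From any other starting node, this time is stochastically smaller.

Let $s_1,s_2,\dots$ be the nodes of $S$ in order of first visit. Let $\ell_0$ be the time spent at $j$ before reaching $s_1$. For $1\le k<|S|$, let $\ell_k$ be the time spent at $j$ between the first visits to $s_k$ and $s_{k+1}$. By the strong Markov property and Lemma A.1(c), $\ell_k$ has $L^2$ norm at most $9\sqrt2\,(k+1)^2\varrho$.

If $\mathcal A\ne\emptyset$, then $R(j,\mathcal A)$ is the mean over the walk of
$$\sum_{k=0}^{|S|-1}\ell_k\,\mathbb 1\{s_1,\dots,s_k\notin\mathcal A\}.$$
Given the walk, the $k$th indicator equals one with probability at most $(1-p_0)^k$. By the inequalities of Jensen and Minkowski,
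$$\Bigl(\mathbb E\bigl[R(j,\mathcal A)^2;\ \mathcal A\neq\emptyset\bigr]\Bigr)^{1/2}\le9\sqrt2\,\varrho\sum_{k\ge0}(k+1)^2(1-p_0)^{k/2}\le Cr .\qquad∎$$

### Proof of Theorem IV.4

The gains have the form (3) with $f_0=\bar f/2$, $\epsilon=1$ and $\xi_i=\pm1$, so that $\sigma^2=4p(1-p)$. We take $r=1$.

With probability $(1-p)^N$ there is no sensor. In that case (6) and $1/\lambda_2\le N^2$ give $V_N\le CN^4$, so this event contributes a bounded amount to $\mathbb EV_N$. All expectations below are restricted to the complementary event, on which $K\succ0$. It remains to find suitable $\tau_j$.

We order the nodes as in the classical construction of a Hamiltonian path in the cube of a tree [17]. Traverse a spanning tree depth first. Record each node of even depth at its first visit, and each node of odd depth at its last visit. Every step from odd to even depth has a record at one of its ends, so consecutive records are at most three steps apart. Each tree edge is traversed twice. Numbering the nodes in the order recorded, we get
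$$\sum_{k=1}^{N-1}(\psi_{k+1}-\psi_k)^2\le6\,\mathcal D(\psi).$$

Split $\{1,\dots,N\}$ into intervals that contain exactly one sensor each, and let $n_j$ be the length of the interval containing $j$. If its sensor is $s$, then
$$\psi_j^2\le2\psi_s^2+2n_j\sum_k(\psi_{k+1}-\psi_k)^2,$$
where the sum runs over that interval. Dividing by $n_j^2$ and summing over $j$ gives
$$\sum_j\frac{\psi_j^2}{n_j^2}\le2\sum_{\text{sensors }s}\psi_s^2+12\,\mathcal D(\psi)\le C\,\psi^TK\psi .$$
We may thus take $\tau_j=Cn_j^2$.

If $n_j\ge2t+1$, the interval contains $\{j-t,\dots,j\}$ or $\{j,\dots,j+t\}$, and that block has at most one sensor. This has probability at most $2(t+2)(1-p)^t$. Hence $\mathbb E\tau_j^2\le C$.

If $R_{\max}\le2\varrho$, Lemma IV.1(a) completes the proof. Otherwise, take expectations in (20), and apply the Cauchy–Schwarz inequality and Lemma A.3. ∎
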